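# Discovering Optimal Word-Association Patterns in Linear Time on Arbitrary Texts

Claude

*Autonomous unpublished manuscript*

**Abstract** Given labeled texts of total length $n$, we seek the $k$-proximity $d$-word association patterns that classify them best. The algorithm of Shimozono, Arimura and Arikawa is almost linear on uniformly random texts, but its worst-case bound grows as $n^{d+1}$. We remove the assumption of randomness. In deterministic time $2^{O(d)}k^{2d-2}n$, we list a representative of every set of texts that a pattern can match, with its numbers of positive and negative texts. Any score of these two numbers can thus be optimized in linear time for fixed $d$ and $k$. For every fixed $d$ the bound is unconditionally tight, even for listing only the patterns of maximum agreement. A single such pattern can be found in time $2^{O(d)}k^{2d-3}n\log^3 n$, and a smaller exponent of $k$ would beat exhaustive search for cliques. Both algorithms rest on a normal form for patterns with words of unbounded length.

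**Keywords:** Text Mining, Proximity Word-association Patterns, Maximum Agreement, Periodicity, Agnostic Learning.

## §1 Introduction

This paper shows that optimal proximity word-association patterns can be discovered in linear time in every text database.

A pattern such as (TATA, TAGT, AGGAGGT; 30) matches a text if its words occur in the given order, each starting at most 30 letters after the start of the previous one. The words may have any length. Given texts labeled positive or negative, the *maximum agreement problem* asks for a pattern with $d$ words and proximity $k$ that classifies as many texts correctly as possible. It formalizes the mining of rules from unstructured text, and it is the computational core of learning these patterns from noisy data.[16,19]

Shimozono, Arimura and Arikawa[19] solved the problem in time $O(k^{d-1}h^dn)$, where $n$ is the total length of the texts and $h$ is the height of their suffix tree. They also proved it MAX SNP-hard for unbounded $d$. Uniformly random texts have logarithmic height. A long run of one letter, however, makes $h$ linear in $n$, and the bound becomes $O(k^{d-1}n^{d+1})$. The guarantees of Fujino *et al.*[10] for frequent patterns likewise concern random texts.

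Worst-case results have been much weaker. A single word can be optimized in linear time by Hui's method.[12] For two words, Arimura *et al.*[3] optimize confidence in time $O(\max(k,m)n^2)$ on $m$ texts, and Inenaga *et al.*[13] optimize pairs within a bounded distance in time $O(n^2)$. For Boolean combinations of $d$ words without proximity, Bannai *et al.*[5] take time $O(n^d)$. We know of no earlier subquadratic worst-case bound for our problem, even for two words and constant $k\ge2$.

We prove that, on any collection of texts, the patterns match only $2^{O(d)}k^{2d-2}n$ different subcollections. Representatives of all of them can be listed, with their counts, within the same time. This optimizes agreement, information gain, the Gini index, $\chi^2$, and confidence under a support constraint. For constant $k$ the time remains polynomial up to $d=O(\log n)$.

The exponent $2d-2$ is exact: the patterns of maximum agreement alone can match $\Omega(k^{2d-2}n)$ different subcollections. If one best pattern suffices, we lower the exponent to $2d-3$ at the price of logarithmic factors. That exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis, even over two letters.

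The main difficulty is that the number of occurring patterns can really be of order $n^d$, as in the text $a^n$. We overcome it by a normal form that does not depend on the texts. Long words of a pattern must overlap, so either their relative position is forced or their overlap is periodic. This alternative is a standard tool in string matching; see, for example, Section 3 of Golovnev *et al.*[11] We derive from it that every pattern has an equivalent one in which only the last word has a free length. Once the starting positions are fixed, the other lengths have only $2^{O(d)}k^{d-1}$ possibilities altogether.

After the definitions, we prove the normal form in §3 and give the algorithms in §4. The lower bounds are in §5, and the consequence for learning is in §6.

## §2 Notions and Definitions

Positions in a string $s$ are numbered from $0$. We write $s[a,b)$ for $s[a]\cdots s[b-1]$, which is the empty word $\epsilon$ if $b\le a$. A word $v$ *occurs at $p$* in $s$ if $0\le p<|s|$ and $s[p,p+|v|)=v$. For nonempty $v$, let $v^-$ be $v$ without its last letter. An integer $q\ge1$ is a *period* of $z$ if $z[x]=z[x-q]$ for all $q\le x<|z|$.

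Throughout, $d\ge2$, $k\ge1$ and $K=(d-1)k$. A *placement* is a tuple of positions $(p_1,\dots,p_d)$ with $0<p_{j+1}-p_j\le k$ for all $j<d$. A *$(d,k)$-pattern* is a tuple of words $\pi=(w_1,\dots,w_d)$. An *occurrence* of $\pi$ in $s$ is a placement such that each $w_j$ occurs at $p_j$. If there is one, $\pi$ *matches* $s$. These are the patterns of Reference [19]. Two patterns are *equivalent* if they match the same strings over the alphabet.

A *sample* is a finite set $S$ of strings, called *documents*, each labeled positive or negative. Its size is $n=\sum_{s\in S}(|s|+1)$. The *match set* of $\pi$ is the set of documents that $\pi$ matches. Let $count_1(\pi)$ and $count_0(\pi)$ be the numbers of positive and negative documents in it, and put $\Delta(\pi)=count_1(\pi)-count_0(\pi)$. The number of documents that $\pi$ classifies correctly is $\Delta(\pi)$ plus the number of negative documents.

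**Definition 2.1**
MAX AGREEMENT asks, given a sample, $d$ and $k$, for a $(d,k)$-pattern that maximizes $\Delta$. Such a pattern is *optimal*. A list of $(d,k)$-patterns is *complete* if every $(d,k)$-pattern has the same match set as at least one pattern in the list.

We use a word RAM and integer letters of value $n^{O(1)}$. A subword of a document is represented by its position and length. We append a distinct end marker to each document. After $O(n)$ preprocessing, the lexicographic rank of a suffix and the length of the longest common prefix of two suffixes are available in constant time.[6,14,15] So are lowest common ancestors in any tree, after linear preprocessing.[6]

For $G\ge1$, define
$$\gamma_G(w)=\max\{\gamma\le|w| : w[G,\gamma)\text{ has a period at most }G\}.$$
We call $w$ *$G$-broken* if $\gamma_G(w)<|w|$. In that case $\gamma_G(w)\ge2G$, and $w[G,\gamma_G(w)+1)$ has no period at most $G$. Periods pass to prefixes, so
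$$\gamma_G(u)=\min\{|u|,\gamma_G(w)\}\quad\text{for every prefix $u$ of $w$.}\tag{1}$$
In particular, every extension of a $G$-broken word to the right is $G$-broken, with the same $\gamma_G$. For a position $p$ of a document, let $\Gamma_G(p)$ be the value of $\gamma_G$ on the suffix starting at $p$, without the end marker.

**Lemma 2.1**
All values $\Gamma_G(p)$ with $G\le K$ can be computed in time $O(Kn)$.

**Proof**
For each $q\le K$, one right-to-left scan finds the length of the longest prefix with period $q$ of every suffix. Let $M_G(p)$ be the maximum of these lengths at $p$ over $q\le G$. In a document $s$, we have $\Gamma_G(p)=G+M_G(p+G)$ if $p+G<|s|$, and $\Gamma_G(p)=|s|-p$ otherwise. ■

## §3 Reducing the Words of a Pattern

The arguments in this section concern arbitrary strings and involve no sample. We begin with two words that start close to each other.

**Lemma 3.1**
Let $u,v$ be words, $G\ge1$ and $\gamma=\gamma_G(u)$.

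(a) Suppose that $3G<|v|\le\gamma-G$, and that $u$ and $v$ occur at distance at most $G$ in some string. Then, in any string where $u$ occurs at $p$ and $v^-$ at $p'$ with $|p'-p|\le G$, the whole of $v$ occurs at $p'$.

(b) Suppose that $u$ is $G$-broken and $|v|\ge\gamma+G+2$. Call $t$ *feasible* if, in some string, $u[0,\gamma+1)$ occurs at some $p$ and $v^-$ at $p+t$. Then each of $[1,G]$ and $[-G,-1]$ contains at most one feasible $t$.

**Proof**
(a) Let $q\le G$ be a period of $u[G,\gamma)$, and let $e=|v|-1\ge3G$. For $|t|\le G$ we have $G\le t+e-q$ and $t+e<\gamma$. Hence $u[t+e]=u[t+e-q]$. In the string containing both words, this gives $v[e]=v[e-q]$. In a string $s$ as in the claim, it gives
$$s[p'+e]=s[p'+e-q]=v[e-q]=v[e].$$

(b) Let $z=u[G,\gamma+1)$. If $t$ is feasible and $|t|\le G$, then $z$ occurs in $v^-$ at $G-t$, because $G-t\ge0$ and $\gamma+1-t\le|v|-1$. Two feasible values in the same interval would give two occurrences of $z$ at distance less than $G$. That distance would be a period of $z$, which is impossible. ■

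Consider a pattern that matches at least one string. Among the equivalent $(d,k)$-patterns, first minimize $|w_1|+\dots+|w_{d-1}|$, and then maximize $|w_d|$. The maximum exists, since $w_d$ must fit in a fixed matched string. We call any resulting pattern *extremal*.

Let $\pi$ be extremal, $j<d$ and $w_j\ne\epsilon$. Replacing $w_j$ by $w_j^-$ must strictly enlarge the set of matched strings. Hence there are a string and a placement at which $w_j^-$ and all the other words occur, but $w_j$ does not. We call this a *$j$-miss*.

**Lemma 3.2**
Let $\pi$ be extremal, with $|w_j|>K$ for some $j$. Then every occurrence of $\pi$, in every string, satisfies $p_a+|w_a|\le p_d+|w_d|$ for all $a$.

**Proof**
Take an occurrence that violates the claim, and choose $a$ maximizing $p_a+|w_a|$. Then $a<d$ and
$$p_a+|w_a|\ge p_j+|w_j|>p_d.$$
Thus $w_a$ covers the starting positions and the letters of all later words. By copying their positions relative to $w_a$, any occurrence of the $a$-word pattern $(w_1,\dots,w_a)$ extends to an occurrence of $\pi$. So these two patterns are equivalent.

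Since $d-a\le p_d-p_a<|w_a|$, we may form the $d$-word pattern
$$\pi'=(w_1,\dots,w_a,\epsilon,\dots,\epsilon,\;w_a[d-a,|w_a|)).$$
It too is equivalent to $(w_1,\dots,w_a)$, because its last $d-a$ words can be placed at the consecutive positions following the start of $w_a$. Its first $d-1$ words are no longer than those of $\pi$. Its last word has length
$$|w_a|-(d-a)\ge|w_a|-(p_d-p_a)>|w_d|.$$
This contradicts extremality. ■

**Definition 3.1**
For $0\le c<d$, a pattern is *$c$-reduced* if it satisfies both of the following conditions.

**(R1)** For every $j\le c$, either $|w_j|\le4K$, or $w_d$ is $K$-broken and $\bigl||w_j|-\gamma_K(w_d)\bigr|\le K+1$.

**(R2)** For all distinct $i,j\le c$ with $|w_j|\le|w_i|$, and with $G=|i-j|k$, either $|w_j|\le3G$ or $\bigl||w_j|-\gamma_G(w_i)\bigr|\le G+1$.

Condition (R1) will give linear dependence on $n$. Condition (R2) will keep the dependence on $d$ single-exponential. Both involve only $w_1,\dots,w_c$ and $w_d$, and by (1) both remain true when $w_d$ is extended to the right.

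**Theorem 3.1**
Every extremal pattern is $(d-1)$-reduced, and hence $c$-reduced for every $c<d$.

**Proof**
Let $\pi$ be extremal. Fix one occurrence of $\pi$ in some string, and call it the *reference occurrence*.

*Condition (R2).* Let $|w_i|\ge|w_j|>3G$ and $\gamma=\gamma_G(w_i)$. If $|w_j|\le\gamma-G$, then Lemma 3.1(a) shows that no $j$-miss exists, a contradiction.

Suppose that $|w_j|\ge\gamma+G+2$. Then $w_i$ is $G$-broken, and $w_i[0,\gamma+1)$ is a prefix of $w_i^-$. By Lemma 3.1(b), the difference $p_j-p_i$ is the same in the reference occurrence, in an $i$-miss and in a $j$-miss.

Both words are longer than $G$. So in the reference occurrence the last letter of one of them, say $w_a$, is covered by the other. In an $a$-miss the other word occurs in full, at the same relative position, and supplies that letter. This is a contradiction, and (R2) follows.

*Condition (R1).* Let $j<d$, $|w_j|>4K$ and $\gamma=\gamma_K(w_d)$. By Lemma 3.2, $w_d$ covers the last letter of $w_j$ in the reference occurrence, and $|w_d|>3K$.

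First suppose that $w_d$ is $K$-broken. Lemma 3.1(a) excludes $|w_j|\le\gamma-K$. If $|w_j|\ge\gamma+K+2$, then by Lemma 3.1(b) the difference $p_j-p_d$ is the same in a $j$-miss as in the reference occurrence. Then $w_d$ supplies the missing letter, a contradiction. Hence $\bigl||w_j|-\gamma\bigr|\le K+1$.

It remains to exclude the possibility that $w_d[K,|w_d|)$ has a period $q\le K$. Suppose that it does. Then every word of $\pi$ satisfies
$$w_a[x]=w_a[x-q]\qquad(3K\le x<|w_a|).\tag{2}$$
Indeed, in the reference occurrence both letters lie within $w_d[K,|w_d|)$, by Lemma 3.2 and $0\le p_d-p_a\le K$.

Now take a $j$-miss $(p_1,\dots,p_d)$ in a string $s$, and put $E=p_d+|w_d|$. Continue $s[0,E)$ to a sufficiently long string $s'$ by the rule $s'[y]=s'[y-q]$. Since $w_d$ occurs at $p_d$, this identity holds for all positions $y\ge p_d+2K$ of $s'$.

We claim that $s'[p_a+x]=w_a[x]$ for all $a$ and all $x<|w_a|$.

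- If $x<3K$, then $p_a+x<E$, and the letter in question is not the last letter of $w_j$. The equality is inherited from $s$.
- If $x\ge3K$, then $p_a+x\ge p_d+2K$. Induction on $x$ and (2) give $s'[p_a+x]=s'[p_a+x-q]=w_a[x-q]=w_a[x]$.

Thus the placement is an occurrence of $\pi$ in $s'$. By Lemma 3.2, all its words lie in $s'[0,E)=s[0,E)$. It is therefore an occurrence in $s$, although it was chosen to be a $j$-miss. This contradiction proves (R1). ■

## §4 Computing the Maximum Agreement on Arbitrary Texts

Our algorithms enumerate the first $c$ words explicitly and search for the others in compacted tries. We take $c=d-1$ for a complete list, and $c=d-2$ for one optimal pattern. Fig. 1 gives the outline. Treating placements as points indexed by suffixes follows Manber and Baeza-Yates[17] and Reference [19].

> **Algorithm** *Reduced_Search*$(S,d,k,c)$
>
> 1. Compute the suffix ranks and the tables $\Gamma_G$.
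> 2. For every placement in every document, generate the candidate lengths of $w_1,\dots,w_c$.
> 3. Group the resulting records by the words $(w_1,\dots,w_c)$.
> 4. For every group and every $j>c$, build the compacted trie of the suffixes starting at the positions $p_j$ of its records.
> 5. Search the trie nodes that complete the words of the group to a $c$-reduced pattern.
> 6. Also consider one pattern whose first word is longer than every document.

**Fig. 1** The Search over Reduced Patterns

**Lemma 4.1**
Given a placement in a document and the tables $\Gamma_G$, one can generate in time $2^{O(d)}k^c$ a set of length vectors that includes $(|w_1|,\dots,|w_c|)$ for every $c$-reduced pattern occurring at that placement.

**Proof**
The case $c=0$ is trivial. Otherwise, fix a binary tree of height $H=\lceil\log_2c\rceil$ with leaves $1,\dots,c$ in this order and $c-1$ internal nodes. For a pattern, the *leader* of a node is the least index of a longest word below it. The leader of an internal node is also the leader of one of its children. We enumerate the possible leaders and their lengths from the root downward.

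The root has at most $c$ possible leaders. By (R1) and (1), the length of its leader is at most $4K$ or within $K+1$ of $\Gamma_K(p_d)$. This leaves at most $6K+4$ lengths.

Consider an internal node with $r$ leaves whose leader $i$ and length $\ell_i$ have been chosen. The child not containing $i$ has at most $r$ possible leaders $j$. Put $G=|i-j|k\le(r-1)k$. By (R2) and (1), the length $\ell_j$ is at most $3G$ or within $G+1$ of $\min\{\ell_i,\Gamma_G(p_i)\}$. This leaves at most $5G+4\le5rk$ lengths.

These choices determine all $c$ lengths. Their number is at most
$$c(6K+4)\prod_{\text{internal nodes}}5r^2k.$$
At depth $\delta$ there are at most $2^\delta$ nodes, each with at most $2^{H-\delta}$ leaves. Hence
$$\sum_{\text{internal nodes}}\log_2r\le\sum_{\delta<H}2^\delta(H-\delta)\le4c.$$
The number of choices, and the time to enumerate them, is therefore $2^{O(d)}k^c$. ■

We discard vectors with a negative length or a word that runs past the document. Each remaining vector gives a *record*, consisting of the document, the placement, and the *key* $(w_1,\dots,w_c)$ read there. There are at most $k^{d-1}n$ placements, so there are $2^{O(d)}k^{c+d-1}n$ records. A *group* consists of all records with one key.

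For a group and $j>c$, let $T_j$ be the compacted trie of the distinct suffixes, with end markers, that start at the positions $p_j$ of its records. Each record is attached to its leaf. For a node $v$, let $word(v)$ be its path label without any end marker.

Call $v$ *proper* if it is the root or $word(v)$ is longer than the word of its parent. The records below a proper node $v$ are exactly those of the group in which $word(v)$ occurs at $p_j$. A choice of proper nodes $v_j\in T_j$, one for each $j>c$, is *valid* if the pattern
$$(w_1,\dots,w_c,word(v_{c+1}),\dots,word(v_d))$$
is $c$-reduced. Beyond properness, validity depends only on the key and $v_d$. It can be tested in time $O(d^2)$ using (1).

**Lemma 4.2**
Steps 1–4 take time $2^{O(d)}k^{c+d-1}n$.

**Proof**
Lemmas 2.1 and 4.1 cover Steps 1 and 2. To name the words in the keys, radix sort them by length and then by the rank of the suffix at which they start. Equal words become consecutive, and one longest-common-prefix query tests two neighbors for equality. Name each word by its length and the least rank in its block.

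For each $j>c$, radix sort all records by the names in their keys and then by the rank of $p_j$. This forms the groups and sorts their suffixes. A compacted trie is built from sorted suffixes and their adjacent longest common prefixes in linear time.[15] ■

**Lemma 4.3**
(a) The match set of the pattern of a valid choice consists exactly of the documents that have a record of the group below all the chosen nodes.

(b) Every nonempty match set of a $(d,k)$-pattern arises from a valid choice in some group.

**Proof**
(a) Such a record is an occurrence of the pattern. Conversely, the pattern is $c$-reduced, so by Lemma 4.1 each of its occurrences produces a record with its key. That record lies below the chosen nodes.

(b) By Theorem 3.1, the match set belongs to a $c$-reduced pattern $(w_1,\dots,w_d)$. By Lemma 4.1, all its occurrences are records of the group with key $(w_1,\dots,w_c)$. For $j>c$, let $v_j$ be the highest node of $T_j$ whose word has $w_j$ as a prefix. This node is proper, and the records below it are exactly those in which $w_j$ occurs at $p_j$. Extending $w_{c+1},\dots,w_d$ keeps the pattern $c$-reduced. So the choice is valid, and by (a) it has the required match set. ■

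We can now prove the main theorem.

**Theorem 4.1**
For every sample of size $n$, a complete list of $(d,k)$-patterns, with $count_0$ and $count_1$ for each, can be computed deterministically in time and space $2^{O(d)}k^{2d-2}n$. In particular, the number of different match sets is $2^{O(d)}k^{2d-2}n$.

**Proof**
Take $c=d-1$, so that each group has the single trie $T_d$. We count the distinct documents below each node by Hui's method.[12] For each positive document, put $+1$ on each of its leaves. Put $-1$ on the lowest common ancestor of every two of its leaves that are consecutive in left-to-right order. The sum over a subtree is then the number of positive documents represented in it. Treat negative documents in the same way.

This takes time linear in the total size of the tries. Output the pattern of every valid node, together with the pattern of Step 6, whose match set is empty. Lemma 4.3 gives correctness, and Lemma 4.2 gives the time bound. ■

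**Corollary 4.1**
Let $f$ be any score computable in constant time. In time $2^{O(d)}k^{2d-2}n$, one can maximize $f(count_0(\pi),count_1(\pi))$ over all $(d,k)$-patterns and output a representative of every match set attaining the maximum.

Agreement is a sum over documents. This lets us optimize two words at once without visiting every match set. The next lemma combines heavy paths[20] with a sweep of the kind used for bichromatic discrepancy.[8]

**Lemma 4.4**
Let $A$ and $B$ be rooted trees with $O(P)$ nodes, some of which are *permitted*. Suppose that we are given $P$ points, each consisting of a leaf of $A$, a leaf of $B$ and a document, and that each document has weight $\pm1$. The *value* of $(u,v)\in A\times B$ is the total weight of the distinct documents that have a point below both $u$ and $v$. A pair of permitted nodes of maximum value, if there is one, can be found in time $O(P\log^3(2P))$.

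**Proof**
Decompose both trees into heavy paths. Every path to the root meets $O(\log(2P))$ of them.

We maintain a set of inserted points. For every $v\in B$ we maintain the total weight of the documents with an inserted point below $v$. Store these numbers in an array in which each heavy path is contiguous, with $-\infty$ at nodes that are not permitted. A segment tree supports addition to an interval, and retrieval of a maximum entry, in time $O(\log(2P))$.

For each document, keep its inserted leaves of $B$ in a balanced search tree, in left-to-right order. Suppose that a point brings a new leaf $y$ for its document. The nodes that gain this document form a path from $y$ upward. The path stops just below the deepest of the lowest common ancestors of $y$ with its predecessor and successor. If $y$ has neither, the path includes the root. Adding the weight along this path takes time $O(\log^2(2P))$.

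Process each heavy path of $A$ from bottom to top. At a node $u$, insert the points below $u$ that are not yet inserted. If $u$ is permitted, retrieve the best partner $v$. At the top of the path, undo all insertions. Every point is inserted $O(\log(2P))$ times, which gives the bound. ■

**Theorem 4.2**
MAX AGREEMENT can be solved deterministically in time $2^{O(d)}k^{2d-3}n\log^3n$.

**Proof**
Take $c=d-2$. In each group, retain one record for each pair $(p_{d-1},p_d)$, so that at most $n^2$ remain. Apply Lemma 4.4 to $T_{d-1}$ and $T_d$, with weight $+1$ for positive and $-1$ for negative documents. Permit the proper nodes of $T_{d-1}$, and those proper nodes of $T_d$ that satisfy (R1) and (R2) with the key.

The permitted pairs are exactly the valid choices. By Lemma 4.3, their values are the values of $\Delta$ on all nonempty match sets. Step 6 accounts for the empty match set. There are $2^{O(d)}k^{2d-3}n$ records in total. ■

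For two words the time is $O(kn\log^3n)$.

## §5 Hardness of Improving the Dependence on the Proximity

In the next two theorems $d\ge2$ is fixed, and hidden constants may depend on it. The first shows that Theorem 4.1 and Corollary 4.1 are optimal, because of the size of their output.

**Theorem 5.1**
For every sufficiently large $k$ and every $r\ge1$, there is a sample over $2r$ letters, of size $n=\Theta(rk^2)$, whose optimal $(d,k)$-patterns have $\Omega(k^{2d-2}n)$ different match sets.

The second concerns the search for one optimal pattern.

**Theorem 5.2**
Detecting a clique of size $2d$ in an $N$-vertex graph reduces in time $O(N^3)$ to MAX AGREEMENT over $\{0,1\}$ with $k=O(N)$ and $n=O(N^3)$. Hence, for $0<\eta<1$, an algorithm with time $O(k^{2d-3-\eta}n^{1+\eta/4})$ would detect such cliques in time $O(N^{2d-\eta/4})$.

Both proofs use a construction in which each word carries two independent numbers, one at each end. For $x\in[1,N+1]^{2d}$, define the concatenation
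$$D(x)=1\prod_{j=1}^{d}\left(0^{x_{2j-1}}\,1^{j+1}\,0^{x_{2j}}\,1\right).$$
For $y\in[1,N]^{2d}$, the *regular pattern* $\pi_y$ has the words
$$w_j=0^{y_{2j-1}}1^{j+1}0^{y_{2j}}.$$

A *tag* is a string in $\{00,01\}^b$, for a common length parameter $b$. We take $k$ at least as large as every document length, so that a placement is constrained only by order. For every tag $\tau$, the *marker* $\mu_j=01^{j+1}0$ occurs exactly once in $D(x)\tau$. Therefore
$$\pi_y\text{ matches }D(x)\tau\iff y\le x\text{ in every coordinate.}\tag{3}$$

Let $U=D(N,\dots,N)$ and $U'=D(N+1,\dots,N+1)$. Obtain $V_j$ from $U$ by lengthening the run $1^{j+1}$ in $\mu_j$ to $1^{d+2}$. The *guard* with tag $\tau$ consists of the positive documents $U\tau,U'\tau$ and the negative documents $V_1\tau,\dots,V_d\tau$.

**Lemma 5.1**
A $(d,k)$-pattern classifies all documents of a guard correctly if and only if it is regular.

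**Proof**
A regular pattern matches both positive documents by (3). It does not match $V_j\tau$, which lacks $\mu_j$.

Conversely, let $\pi$ classify the guard correctly, and fix an occurrence of $\pi$ in $U\tau$. Suppose that no word contains $\mu_j$. Then every word that starts before the run of ones in $\mu_j$ ends no later than that run. Keep these words in place, and move all the others right by $d+1-j$. This is an occurrence in $V_j\tau$, a contradiction.

So each marker lies in some word. A word containing $\mu_j$ cannot extend past $N$ zeros on either side of its run, since the next letter is $1$ in $U\tau$ and $0$ in $U'\tau$. It is thus $0^a1^{j+1}0^{a'}$ with $1\le a,a'\le N$. These $d$ words are distinct, and their order in $\pi$ is that of their markers. Hence $\pi$ is regular. ■

Given a list of $M$ labeled vectors $x\in[1,N]^{2d}$, we build a sample as follows. Choose $2M+1$ distinct tags with $b=\lceil\log_2(2M+1)\rceil$. Use $M$ of them for *test documents* $D(x)\tau$ with the given labels, and the other $M+1$ for guards. All documents are distinct and have length $O(N+\log(M+1))$.

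A regular pattern makes at most $M$ errors. By Lemma 5.1, any other pattern makes at least $M+1$. So every optimal pattern is regular.

**Proof of Theorem 5.1**
For each coordinate $a\in[1,2d]$ and each $v\in[1,N]$, take the vector with $x_a=v$ and all other entries $N$. List it once as positive and once as negative. Then $M=4dN$, and the sample has size $\Theta(N^2)$. Choose $N=\Theta(k)$ so that all documents have length at most $k$.

By (3), the $N^{2d}$ regular patterns have different match sets. The test documents cancel in $\Delta$, so all these patterns have $\Delta=2(M+1)$ and are optimal.

Now take $r$ copies of the sample over disjoint two-letter alphabets. A pattern containing a letter matches documents of at most one copy. The pattern consisting of empty words has $\Delta=r(2-d)(M+1)\le0$. Thus the regular patterns of all copies are optimal, and they have $rN^{2d}=\Omega(k^{2d-2}n)$ different match sets. ■

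**Proof of Theorem 5.2**
We encode edges by signed orthants, in the spirit of the clique reductions for geometric problems of Chan[7] and Backurs *et al.*[4] Let the vertex set be $[1,N]$. Consider all coordinates $a<a'$, all ordered pairs $(u,v)$ of adjacent vertices, and all $e,e'\in\{0,1\}$. For each such choice, list the vector with
$$x_a=u-e,\qquad x_{a'}=v-e',$$
and all other entries $N$. Label it positive if $e+e'$ is even, and negative otherwise. Omit vectors with a zero entry.

By (3), the vectors for $(a,a',u,v)$ contribute to $\Delta(\pi_y)$ the amount
$$\bigl([y_a\le u]-[y_a\le u-1]\bigr)\bigl([y_{a'}\le v]-[y_{a'}\le v-1]\bigr)=[y_a=u]\,[y_{a'}=v],$$
where brackets denote indicators. So $\Delta(\pi_y)-2(M+1)$ is the number of pairs $a<a'$ for which $y_a$ and $y_{a'}$ are adjacent. Its maximum is $\binom{2d}{2}$ exactly when the graph has a clique of size $2d$. There are $O(N^2)$ documents, each of length $O(N)$. ■

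The combinatorial clique hypothesis[1] asserts that algorithms avoiding algebraic methods such as fast matrix multiplication cannot detect cliques of size $2d$ in time $N^{2d-\Omega(1)}$. Our reduction and algorithms use no such methods. Under this hypothesis, the exponent $2d-3$ is optimal in this class, and for $d\ge3$ the random-text exponent $d-1$ cannot be attained in the worst case.

We make no such claim for algebraic algorithms, which do beat exhaustive search for cliques[18] and, as recently announced, for hypercliques.[9] Theorem 5.1 needs no hypothesis.

Finally, it matters that proximity is measured between starting positions. If it is measured from the end of one word to the start of the next, long words no longer overlap, and the problem changes character.

**Proposition 5.1**
If occurrences are instead required to satisfy $0\le p_{j+1}-p_j-|w_j|\le k$, then MAX AGREEMENT over unbounded alphabets is W[1]-hard with parameter $d$, already for $k=1$.

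**Proof**
We reduce from detecting a clique of size $d-1\ge2$ in a graph with vertices $v_1,\dots,v_N$ and $M$ edges. Regard the vertices as letters, and let $R=\alpha v_1\cdots v_N\omega$. For each edge, add as a positive document the string $R$ with both endpoints of the edge replaced by $\#$. For each of $M+1$ new letters $t$, add a triple: the positive document $Rt$, and two negative documents obtained from it by replacing $\alpha$ or $\omega$ by $\#$.

Cutting out the vertices of a clique of size $d-1$ splits $R$ into $d$ words. This pattern classifies $3(M+1)+\binom{d-1}{2}$ documents correctly.

Conversely, a pattern that does at least as well must classify some triple correctly. It then matches $Rt$ and contains both $\alpha$ and $\omega$, so it omits at most $d-1$ vertices. It matches an edge document only if it omits both endpoints. Since it must match at least $\binom{d-1}{2}$ edge documents, the omitted vertices form a clique of size $d-1$. ■

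## §6 Agnostic PAC-Learning

An agnostic learner[16] receives independent labeled examples from an arbitrary distribution. With probability $1-\delta$, it must return a hypothesis whose error is within $\eta$ of the least error in the class. For a class of VC-dimension $v$, maximizing agreement on $O((v+\log(1/\delta))/\eta^2)$ examples suffices.[2]

Reference [19] obtains a polynomial-time learner for constant $d$. Golovnev *et al.*[11] show that single words have logarithmic VC-dimension in the length of the examples. Theorem 4.1 bounds both the dimension and the time for general $d$.

**Corollary 6.1**
On strings of length at most $L\ge2$, the $(d,k)$-patterns have VC-dimension $O(\log L+d\log(2k))$. They are agnostically learnable, with a $(d,k)$-pattern as hypothesis, from
$$m=O\!\left(\frac{\log L+d\log(2k)+\log(1/\delta)}{\eta^2}\right)$$
examples in time $2^{O(d)}k^{2d-2}Lm$. The time is polynomial whenever $d\log(2k)=O(\log L)$.

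**Proof**
If $v$ strings are shattered, Theorem 4.1 gives $2^v\le2^{O(d)}k^{2d-2}v(L+1)$. This implies the bound on $v$. The algorithm of Theorem 4.1 distinguishes documents by their end markers, so it also applies to samples with repeated strings. Run it on the $m$ examples and return a pattern of maximum agreement. ■

## §7 Conclusion

For fixed $d$ and $k$, optimal word-association patterns can be discovered in linear time on every input, although their words have unbounded length. For fixed $d$, representing all optimal match sets has worst-case complexity $\Theta(k^{2d-2}n)$ in the range $n=\Omega(k^2)$. One optimal pattern can be found a factor $k$ faster, up to logarithmic factors.

On random texts with $k$ much larger than $\log n$, the algorithm of Reference [19] can still be faster than ours, and it uses less space. Two questions remain open: whether our time bounds can be met in $O(n)$ space, and whether algebraic methods can lower the exponent $2d-3$.

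## References

1) Abboud, A., Backurs, A. and Vassilevska Williams, V., "If the Current Clique Algorithms Are Optimal, so Is Valiant's Parser," *SIAM J. Comput., 47*, 2018.

2) Anthony, M. and Bartlett, P. L., *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

3) Arimura, H., Wataki, A., Fujino, R. and Arikawa, S., "A Fast Algorithm for Discovering Optimal String Patterns in Large Text Databases," in *Proc. ALT, LNAI 1501*, pp. 247–261, 1998.

4) Backurs, A., Dikkala, N. and Tzamos, C., "Tight Hardness Results for Maximum Weight Rectangles," in *Proc. ICALP*, 2016.

5) Bannai, H., Hyyrö, H., Shinohara, A., Takeda, M., Nakai, K. and Miyano, S., "An $O(N^2)$ Algorithm for Discovering Optimal Boolean Pattern Pairs," *IEEE/ACM Trans. Comput. Biol. Bioinform., 1*, 2004.

6) Bender, M. A. and Farach-Colton, M., "The LCA Problem Revisited," in *Proc. LATIN*, 2000.

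7) Chan, T. M., "A (Slightly) Faster Algorithm for Klee's Measure Problem," *Comput. Geom., 43*, 2010.

8) Dobkin, D. P., Gunopulos, D. and Maass, W., "Computing the Maximum Bichromatic Discrepancy, with Applications to Computer Graphics and Machine Learning," *J. Comput. Syst. Sci., 52*, pp. 453–470, 1996.

9) Fischer, N., "The Hyperclique Hypothesis is False," arXiv:2611.03880, 2026.

10) Fujino, R., Arimura, H. and Arikawa, S., "Discovering Unordered and Ordered Phrase Association Patterns for Text Mining," in *Proc. PAKDD*, 2000.

11) Golovnev, A., Göös, M., Reichman, D. and Shinkar, I., "String Matching: Communication, Circuits, and Learning," arXiv:1709.02034, 2019.

12) Hui, L. C. K., "Color Set Size Problem with Applications to String Matching," in *Proc. CPM*, 1992.

13) Inenaga, S., Bannai, H., Hyyrö, H., Shinohara, A., Takeda, M., Nakai, K. and Miyano, S., "Finding Optimal Pairs of Cooperative and Competing Patterns with Bounded Distance," in *Proc. Discovery Science*, 2004.

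14) Kärkkäinen, J., Sanders, P. and Burkhardt, S., "Linear Work Suffix Array Construction," *J. ACM, 53*, 2006.

15) Kasai, T., Lee, G., Arimura, H., Arikawa, S. and Park, K., "Linear-Time Longest-Common-Prefix Computation in Suffix Arrays and Its Applications," in *Proc. CPM*, 2001.

16) Kearns, M. J., Schapire, R. E. and Sellie, L. M., "Toward Efficient Agnostic Learning," *Machine Learning, 17*, pp. 115–141, 1994.

17) Manber, U. and Baeza-Yates, R., "An Algorithm for String Matching with a Sequence of Don't Cares," *Inf. Process. Lett., 37*, pp. 133–136, 1991.

18) Nešetřil, J. and Poljak, S., "On the Complexity of the Subgraph Problem," *Comment. Math. Univ. Carolin., 26*, 1985.

19) Shimozono, S., Arimura, H. and Arikawa, S., "Efficient Discovery of Optimal Word-Association Patterns in Large Text Databases," *New Generation Computing, 18*, pp. 49–60, 2000.

20) Sleator, D. D. and Tarjan, R. E., "A Data Structure for Dynamic Trees," *J. Comput. Syst. Sci., 26*, 1983.
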